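\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ind}{{\mathbf 1}}
\renewcommand{\epsilon}{\varepsilon}

\title{\Large\bf A short proof of polarization for $q$-ary channels, $q=2^r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Barg proved that on a discrete memoryless channel with $q=2^r$ inputs,
Ar{\i}kan's kernel with addition modulo $q$ drives the virtual channels to one of
$r+1$ extremal configurations. We give a short, self-contained proof. Its main
step is that $(1-M_n^\beta)^2$ is a bounded submartingale, where $M_n$ is the
largest Bhattacharyya parameter outside a fixed subgroup and $q^\beta=3/2$. The
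same proof gives the known extension to finite Abelian groups. For $q=2^r$ we
also recover the coding theorem: every rate below the symmetric capacity is
attained with error probability $O(2^{-N^\alpha})$, where $N$ is the code length
and $0<\alpha<1/2$.
\end{abstract}

\section{Introduction}
Polar codes were introduced by Ar{\i}kan \cite{ari09}. Repeated use of the kernel
$H_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ turns $N=2^n$
copies of a binary-input channel into $N$ virtual channels, most of which are
almost noiseless or almost useless. The reason is brief. The Bhattacharyya
parameter of a random virtual channel is a bounded supermartingale, so it
converges. It is squared infinitely often, so its limit is $0$ or $1$.

{\c S}a{\c s}o{\u g}lu, Telatar, and Ar{\i}kan \cite{sas09} extended polarization
to alphabets of prime size $q$, and showed that for composite $q$ intermediate
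channels can persist. Park and Barg \cite{par13} determined the limits for
$q=2^r$ with addition modulo $q$: the $k$ leftmost bits of the symbol are lost
and the other $r-k$ are received perfectly, for a random $k\in\{0,\dots,r\}$.
The difficulty is that the Bhattacharyya parameters need no longer be
supermartingales. The proof in \cite{par13} takes certain maxima of these
parameters and raises them to a small power. This gives a supermartingale, but
only until the process leaves a neighborhood of zero. Convergence then requires
a five-part analysis of stopping times and excursions, followed by an induction
over the bits.

Other proofs, several of them more general, go through the mutual information.
Sahebi and Pradhan \cite{sah13} treat all finite Abelian groups. They attach an
information process to pairs of nested subgroups of prime index and compare it
with the Bhattacharyya parameters at both ends of its range. Nasser and Telatar
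\cite{nas16} treat quasigroups by describing the channels whose capacity is
nearly unchanged by the transform. The one-step change of capacity is also the
basis of the arguments of Mori and Tanaka \cite{mor14} for fields and of Guo et
al.\ \cite{guo15} for groups.

The simplest earlier proof that we know is due to Nasser \cite{nas18}. It
represents channels by their Blackwell measures and embeds them in a compact
space of measures. It then uses the weak-$\ast$ continuity of the capacity and of
the polar transform, established in separate work, and classifies the measures
whose capacity the transform preserves.

In this paper we show that Ar{\i}kan's binary argument works after a change of
variable. For a subgroup $K$, let $M_n$ be the largest Bhattacharyya parameter of
the $n$th channel over the shifts outside $K$. Then
$$
(1-M_n^\beta)^2,\qquad\text{where } q^\beta=3/2,
$$
is a submartingale on the whole range of $M_n$, as two one-line estimates show.
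Hence $M_n$ tends to $0$ or $1$. A suitable choice of $K$, read off from a limit
point of the parameters, then gives the theorem. This argument needs no stopping
times, no induction over subgroups, no comparison of capacity with Bhattacharyya
parameters, and no topology on channels. The only nonelementary result it uses is
Doob's theorem that a uniformly bounded submartingale converges almost everywhere
and in $L^1$.

Several ingredients are borrowed, and we reprove them. The one-step relations for
the Bhattacharyya parameters come from \cite{sas09}, and our proof of the
triangle inequality among them is that of \cite[Lemma~21]{mor14}. The maxima
$M_n$ for $q=2^r$, the use of a small power, and in essence the statement of our
Lemma~\ref{lemma:conv} are from \cite{par13}. Nonlinear potentials are also
familiar in work on the speed of polarization, e.g.\ \cite{bla22}. Our
contribution is the submartingale above and the limit-point argument. Together
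they replace Lemmas 4 and 6--8 of \cite{par13}. The theorems themselves are
known.

Section~\ref{sect:main} states the polarization theorem and its consequences,
proves it, and bounds the decoding error. The proof is contained in
Sect.~\ref{sect:proof}, which relies only on the definitions.
Section~\ref{sect:examples} gives examples.

\section{Polarization for $q$-ary channels}\label{sect:main}
Let $\cX$ be an Abelian group of finite order $q\ge2$; the case of \cite{par13}
is $\cX=\ZZ_{2^r}$. Let $W:\cX\to\cY$ be a discrete memoryless channel (DMC) with
finite output alphabet. A uniform input $X$ and its output $Y$ have the joint
distribution
$$
p(x,y)=W(y|x)/q,
$$
and $I(W)=I(X;Y)$ is the \emph{symmetric capacity}. Logarithms are to base $2$.
One use of $H_2$ produces the channels
\begin{align*}
W^-(y_1,y_2|u_1)&=\frac1q\sum_{u_2\in\cX}W(y_1|u_1+u_2)W(y_2|u_2),\\
W^+(y_1,y_2,u_1|u_2)&=\frac1q\,W(y_1|u_1+u_2)W(y_2|u_2).
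\end{align*}
Iterating $n$ times gives the $N=2^n$ virtual channels $W^b$, $b\in\{+,-\}^n$.

\subsection{Notation}
The Bhattacharyya parameter of a shift $v\in\cX$ is
$$
Z_v(W)=\sum_{x,y}\sqrt{p(x,y)\,p(x+v,y)}.
$$
We have $Z_0(W)=1$, and $0\le Z_v(W)\le1$ by the Cauchy--Schwarz inequality.

When $\cX=\ZZ_{2^r}$, we identify $x=\sum_{i=1}^r x_i2^{r-i}$ with its bits
$(x_1,\dots,x_r)$. The \emph{ordered weight} is $\wt(x)=\max\{i:x_i\neq0\}$, with
$\wt(0)=0$. The subgroups of $\ZZ_{2^r}$ are
\begin{equation}\label{eq:chain}
K_k=2^{r-k}\ZZ_{2^r}=\{v:\wt(v)\le k\},\quad 0\le k\le r.
\end{equation}
The average parameters, denoted by $Z_i$ in \cite{par13}, are
\begin{equation}\label{eq:avg}
\bar Z_i(W)=\frac1{2^{i-1}}\sum_{v:\,\wt(v)=i}Z_v(W),\quad 1\le i\le r.
\end{equation}

Let $B_1,B_2,\dots$ be independent uniform signs, and let $\cF_n$ be the
$\sigma$-algebra generated by the first $n$ of them. Put $W_0=W$ and
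$W_{n+1}=W_n^{B_{n+1}}$, so that $W_n$ is a uniformly chosen virtual channel. We
write $I_n$, $Z_{v,n}$, and $\bar Z_{i,n}$ for the parameters of $W_n$.

\subsection{Channel polarization}
Parts (a) and (c) of the following statement make up the main theorem of Park and
Barg \cite[Theorem~1]{par13}. Part (b) is its extension to Abelian groups
\cite{sah13}.

\begin{theorem}\label{thm:main}
{\sl Let $W$ be a DMC whose input alphabet is a finite Abelian group $\cX$.

(a) The sequence $I_n$ has an a.e.\ limit $I_\infty$, and $E(I_\infty)=I(W)$.

(b) There is a random subgroup $K_\infty$ of $\cX$ such that, a.e.,
$$
\lim_{n\to\infty}Z_{v,n}=
\begin{cases}1,&v\in K_\infty,\\ 0,&v\notin K_\infty.\end{cases}
$$

(c) If $\cX=\ZZ_{2^r}$, then $(\bar Z_{1,n},\dots,\bar Z_{r,n})$ converges a.e.\
to one of the $r+1$ vectors
\begin{equation}\label{eq:config}
(\underbrace{1,\dots,1}_{k},\underbrace{0,\dots,0}_{r-k}),\qquad k=0,1,\dots,r,
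\end{equation}
namely the one for which $K_\infty=K_k$.}
\end{theorem}

\smallskip
The proof is in Sect.~\ref{sect:proof}. Convergence a.e.\ implies convergence in
probability, so (c) also gives the finite-length form \cite[Prop.~1]{par13}: for
each $\epsilon>0$, the fraction of virtual channels whose averages lie within
$\epsilon$ of one of the vectors \eqref{eq:config} tends to $1$.

Let us translate the theorem into capacities. For a subgroup $K$ put
$I^K(W)=I(X\bmod K;Y)$. For $K=K_k$ this is the information carried about the
$r-k$ rightmost bits. The next lemma is a version of \cite[Lemma~9]{nas17}. As in
\cite{nas16,nas18}, the point is that the posterior distributions are close to
uniform on cosets.

\begin{lemma}\label{lemma:cap}
Let $K$ be a subgroup of $\cX$, let $c=\log(q/|K|)$, and let $\epsilon>0$. There
is a constant $C$ such that every DMC $V$ with input alphabet $\cX$ satisfies
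\begin{multline*}
|I(V)-c|+|I^K(V)-c|\\ \le\epsilon+C\sum_{v\in\cX}|Z_v(V)-\ind_K(v)|.
\end{multline*}
\end{lemma}

\begin{IEEEproof}
For a distribution $\pi$ on $\cX$, let $H(\pi)$ be its entropy, let
$z_v(\pi)=\sum_x\sqrt{\pi(x)\pi(x+v)}$, and put
\begin{align*}
\phi(\pi)&=\sum_{v\in K}(1-z_v(\pi))+\sum_{v\notin K}z_v(\pi),\\
\psi(\pi)&=\big|H(\pi)-\log|K|\big|+H(\pi\bmod K).
\end{align*}
Both functions are continuous and nonnegative. Suppose that $\phi(\pi)=0$. Then
$\pi$ is invariant under $K$, by the equality case of Cauchy--Schwarz, and any
two points of its support differ by an element of $K$. So $\pi$ is uniform on a
coset of $K$, and $\psi(\pi)=0$. It follows that $\phi$ is bounded away from zero
on the compact set $\{\psi\ge\epsilon\}$. As $\psi$ is bounded,
$\psi\le\epsilon+C\phi$ for some $C$.

Apply this to the posterior distribution $\pi$ of a uniform input of $V$, and
average over the output. The averages of $z_v(\pi)$, $H(\pi)$, and
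$H(\pi\bmod K)$ are $Z_v(V)$, $\log q-I(V)$, and $c-I^K(V)$, which gives the
claim.
\end{IEEEproof}

\smallskip
We obtain \cite[Theorem~2]{par13} and its counterpart for Abelian groups.

\begin{theorem}\label{thm:cap}
{\sl In the setting of Theorem~\ref{thm:main}, both $I_n$ and
$I^{K_\infty}(W_n)$ converge a.e.\ to $\log(q/|K_\infty|)$.

In particular, let $\cX=\ZZ_{2^r}$. Then $I_\infty=r-k$ a.e.\ on the event
$K_\infty=K_k$. For $0<\delta<1$ and $0\le k\le r$, the fraction of virtual
channels $V$ for which both $I(V)$ and $I^{K_k}(V)$ are within $\delta$ of $r-k$
tends to $P(I_\infty=r-k)$.}
\end{theorem}

\begin{IEEEproof}
On the event $K_\infty=K$, apply Lemma~\ref{lemma:cap} to $W_n$, and let
$n\to\infty$ and then $\epsilon\to0$. For the last claim, the indicator that
$W_n$ has the stated property converges a.e.\ to the indicator of
$I_\infty=r-k$. Now take expectations.
\end{IEEEproof}

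\subsection{Transmission with polar codes}\label{sect:code}
Let $\cX=\ZZ_{2^r}$. We recall the scheme of \cite{ari09,par13}. A vector
$u_1^N=(u_1,\dots,u_N)$ is sent as $u_1^N\Pi H_2^{\otimes n}$, where $\Pi$ is the
bit-reversal permutation matrix. For uniform $u_1^N$, let $W_N^{(j)}$ be the
channel from $u_j$ to $(y_1^N,u_1^{j-1})$. By the recursive form of the encoder,
these $N$ channels are the virtual channels $W^b$, up to a relabeling of outputs.

Fix $0<\gamma<1/2$. Let $k(j)$ be the least $k\in\{0,\dots,r\}$ such that
\begin{equation}\label{eq:rule}
Z_v(W_N^{(j)})<2^{-N^\gamma}\quad\text{for all }v\notin K_k;
\end{equation}
for $k=r$ the condition is vacuous. The $k(j)$ leftmost bits of $u_j$ are frozen
to values known to the receiver, and the other bits hold data. For $j=1,\dots,N$
in turn, the successive cancellation decoder takes $\hat u_j$ to be a symbol $x$
that has the prescribed frozen bits and, among such symbols, maximizes
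$W_N^{(j)}(y_1^N,\hat u_1^{j-1}|x)$. We analyze this code in
Sect.~\ref{sect:error}.

\subsection{Proof of Theorem \ref{thm:main}}\label{sect:proof}
Part (a) is proved as in \cite{ari09}. Let $U_1,U_2$ be independent and uniform,
and let $Y_1,Y_2$ be the outputs for the inputs $U_1+U_2$ and $U_2$. These inputs
are again independent and uniform, so the chain rule gives
$$
I(W^-)+I(W^+)=I(U_1U_2;Y_1Y_2)=2I(W).
$$
Thus $I_n$ is a bounded martingale, and Doob's theorem applies.

\smallskip
\subsubsection{A bounded submartingale}
The following lemma is the main step.

\begin{lemma}\label{lemma:conv}
Let $T_n\in[0,1]$ be adapted to $\cF_n$. Suppose that $T_{n+1}=T_n^2$ when
$B_{n+1}=+$, and $T_{n+1}\le qT_n$ when $B_{n+1}=-$. Then $T_n$ converges a.e.,
and its limit is $0$ or $1$.
\end{lemma}

\begin{IEEEproof}
Let $t_n=T_n^\beta$, where $q^\beta=3/2$. A plus step squares $t_n$, and a minus
step multiplies it by at most $3/2$. We claim that
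\begin{equation}\label{eq:sub}
E\big((1-t_{n+1})^2\,\big|\,\cF_n\big)\ge(1-t_n)^2.
\end{equation}
If $t_n\ge1/2$, the plus step alone contributes
$$
\tfrac12(1-t_n^2)^2=\tfrac12(1+t_n)^2(1-t_n)^2\ge(1-t_n)^2.
$$
If $t_n<1/2$, then
$$
E(t_{n+1}|\cF_n)\le\tfrac12\big(t_n^2+\tfrac32t_n\big)\le t_n,
$$
and \eqref{eq:sub} follows from Jensen's inequality.

By Doob's theorem $(1-t_n)^2$ converges a.e., and hence so does $T_n$. Almost
surely there are infinitely many plus steps, so the limit equals its own square.
\end{IEEEproof}

\smallskip
\subsubsection{The Bhattacharyya parameters}
We need three elementary relations \cite{sas09,mor14}.

\begin{lemma}\label{lemma:step}
Write $Z_v=Z_v(W)$. For all $v,w\in\cX$,
\begin{gather}
Z_v(W^+)=Z_v^2,\qquad Z_v(W^-)\le\sum_{s\in\cX}Z_{v+s}Z_s,\label{eq:step}\\
\sqrt{1-Z_{v+w}}\le\sqrt{1-Z_v}+\sqrt{1-Z_w}.\label{eq:triangle}
\end{gather}
\end{lemma}

\begin{IEEEproof}
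Let $y=(y_1,y_2)$ and
$$
Q(u_1,u_2,y)=p(u_1+u_2,y_1)\,p(u_2,y_2).
$$
The joint distribution of input and output is $Q$ for $W^+$, and $\sum_{u_2}Q$
for $W^-$. In the variables $u_1+u_2$ and $u_2$ the following sum factors:
$$
\sum_{u_1,u_2,y}\!\sqrt{Q(u_1,u_2,y)\,Q(u_1+v,u_2+s,y)}=Z_{v+s}Z_s.
$$
For $v=0$ this says that $Z_s(W^+)=Z_s^2$. Next, $Z_v(W^-)$ equals
$$
\sum_{u_1,y}\Big(\sum_{u_2,s}Q(u_1,u_2,y)\,Q(u_1+v,u_2+s,y)\Big)^{1/2},
$$
and $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives the bound in \eqref{eq:step}.

Finally, the unit vectors $f_v=(\sqrt{p(x+v,y)})_{x,y}$ satisfy
$\|f_{v+w}-f_v\|^2=2(1-Z_w)$. So \eqref{eq:triangle} is the triangle inequality
for $f_0$, $f_v$, $f_{v+w}$.
\end{IEEEproof}

\smallskip
\subsubsection{Proof of Parts (b) and (c)}
For a proper subgroup $K$ of $\cX$ let
$$
M_{K,n}=\max_{v\notin K}Z_{v,n}.
$$
By \eqref{eq:step}, a plus step squares $M_{K,n}$. If $v\notin K$, then for every
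$s$ at least one of $s$ and $v+s$ lies outside $K$. So by \eqref{eq:step} again,
a minus step multiplies $M_{K,n}$ by at most $q$. By Lemma~\ref{lemma:conv}, on
almost every trajectory each of the finitely many sequences $M_{K,n}$ tends to
$0$ or $1$. Fix such a trajectory.

Suppose that $Z_{v,n}$ does not tend to $1$. Then the vectors
$(Z_{w,n})_{w\in\cX}\in[0,1]^q$ have a limit point $z$ with $z_v<1$. The set
$$
K=\{w:z_w=1\}
$$
contains $0$ and is closed under addition by \eqref{eq:triangle}. It is therefore
a subgroup, and it does not contain $v$. The limit of $M_{K,n}$ is
$\max_{w\notin K}z_w$. This is less than $1$, so it is $0$, and
$Z_{v,n}\le M_{K,n}\to0$.

Thus each $Z_{v,n}$ tends to $0$ or $1$. By \eqref{eq:triangle}, the shifts with
limit $1$ form a subgroup $K_\infty$. This proves (b).

If $\cX=\ZZ_{2^r}$, then $K_\infty$ is one of the groups $K_k$ in
\eqref{eq:chain}. All the parameters averaged in \eqref{eq:avg} then tend to $1$
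if $i\le k$, and to $0$ if $i>k$. This proves (c). \hfill$\blacksquare$

\subsection{Rate of polarization and decoding error}\label{sect:error}
The exponent $1/2$ below is due to Ar{\i}kan and Telatar \cite{ari09a}, and Tal
\cite{tal17} gave a simple proof of an almost sure version. We include an
argument in the same spirit so that the coding theorem is also proved in full.

\begin{proposition}\label{prop:rate}
{\sl In the setting of Theorem~\ref{thm:main}, let $0<\gamma<1/2$. Almost surely,
$Z_{v,n}<2^{-2^{\gamma n}}$ for all $v\notin K_\infty$ and all sufficiently large
$n$.}
\end{proposition}

\begin{IEEEproof}
Fix a proper subgroup $K$. Let $L_n=-\log M_{K,n}\in[0,\infty]$, and let $S_n$
count the plus signs among $B_1,\dots,B_n$. A plus step doubles $L_n$, and a
minus step lowers it by at most $\log q$. In both cases
$$
2^{-S_j}L_j\ge2^{-S_{j-1}}L_{j-1}-2^{-S_j}\log q.
$$
Iterating, we get $L_n\ge2^{S_n-S_m}(L_m-D_m)$ for $n\ge m$, where
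$$
D_m=(\log q)\sum_{j>m}2^{S_m-S_j}.
$$
We have $E(D_m)=(\log q)\sum_{i\ge1}(3/4)^i=3\log q$. So a.e.\ every $D_m$ is
finite and, by Fatou's lemma, $\liminf_m D_m<\infty$. On the event $K_\infty=K$
we have $L_m\to\infty$, so $L_m-D_m\ge1$ for some $m$. Then $L_n\ge2^{S_n-S_m}$
for all $n\ge m$. The claim follows because $S_n/n\to1/2$ a.e.
\end{IEEEproof}

\smallskip
The passage to the error probability is the usual union bound
\cite{ari09,par13}.

\begin{theorem}\label{thm:error}
{\sl Let $W$ be a DMC with input alphabet $\ZZ_{2^r}$, and let
$0<\alpha<\gamma<1/2$. The rates of the codes of Sect.~\ref{sect:code} tend to
$I(W)$. For a suitable choice of the frozen bits, their average block error
probability under successive cancellation decoding is $O(2^{-N^\alpha})$.}
\end{theorem}

\begin{IEEEproof}
Let $k_n$ be the number of bits that rule \eqref{eq:rule} freezes for the channel
$W_n$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:rate}, a.e.\
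$k_n=\log|K_\infty|$ for all large $n$. By Theorem~\ref{thm:cap} and bounded
convergence, the rate $E(r-k_n)$ tends to $E(I_\infty)=I(W)$.

Choose the data and the frozen bits independently and uniformly. Two distinct
symbols with the same $k$ leftmost bits differ by an element outside $K_k$. So if
the first decoding error occurs at position $j$, then
$$
\bigg(\frac{W_N^{(j)}(y_1^N,u_1^{j-1}|u_j+v)}
{W_N^{(j)}(y_1^N,u_1^{j-1}|u_j)}\bigg)^{1/2}\ge1
$$
for some $v\notin K_{k(j)}$. For fixed $v$ the left side has mean
$Z_v(W_N^{(j)})$. Markov's inequality and \eqref{eq:rule} now bound the error
probability by $qN2^{-N^\gamma}=O(2^{-N^\alpha})$. Some value of the frozen bits
does at least as well as the average.
\end{IEEEproof}

\section{Examples}\label{sect:examples}
The \emph{ordered erasure channel} on $\ZZ_{2^r}$, considered in \cite{par13},
erases exactly the $k$ leftmost bits with probability $\epsilon_k$,
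$0\le k\le r$. For this channel $Z_v=\sum_{k\ge\wt(v)}\epsilon_k$. If two channel
uses lose $k$ and $k'$ bits, then $W^-$ loses $\max(k,k')$ bits and $W^+$ loses
$\min(k,k')$. Hence $Z_v(W^-)=2Z_v-Z_v^2$, and each $Z_{v,n}$ is a martingale. It
follows that $P(v\in K_\infty)=Z_v$, that is, $P(K_\infty=K_k)=\epsilon_k$.

For other channels Doob's theorem cannot be applied to $M_{K,n}$ itself. Take
$\cX=\ZZ_4$, $K=\{0\}$, and a channel with additive noise. Then $W^-$ is
equivalent to the additive channel whose noise is the difference of two
independent noise symbols. If the noise is uniform on $\{0,1,2\}$, this
difference has the distribution $\frac19(3,2,2,2)$, and
$$
E(M_{K,1})=\frac{4+\sqrt6}9>\frac23=M_{K,0}.
$$
If the noise is uniform on $\{0,1\}$, the difference has the distribution
$\frac14(2,1,0,1)$, and
$$
E(M_{K,1})=\frac{1+2\sqrt2}8<\frac12=M_{K,0}.
$$
So $M_{K,n}$ is in general neither a supermartingale nor a submartingale. This is
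the reason for the change of variable in Lemma~\ref{lemma:conv}.

\section{Conclusion}
Multilevel polarization under $H_2$ over a finite Abelian group has the same
explanation as binary polarization: a process that converges and is squared
infinitely often must tend to $0$ or $1$. The factor $q$ lost in a minus step is
absorbed by the function $(1-T^\beta)^2$. The group enters through the fact that
the shifts with $Z_v\to1$ form a subgroup, and the $r+1$ configurations of Park
and Barg correspond to the $r+1$ subgroups of $\ZZ_{2^r}$.

\end{document}
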